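# A SHORT PROOF OF OPTIMALITY OF SEMIMONOTONIC AUGMENTED LAGRANGIANS FOR QUADRATIC PROBLEMS WITH BOUNDED SPECTRUM AND A BOUNDED FEASIBLE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Dostál and Kučera that their algorithm SMALSE-M reaches a prescribed relative precision $\varepsilon$ in a uniformly bounded number of inner iterations. We assume that the spectrum of the Hessian lies in a fixed positive interval, that the matrix of the equality constraints is bounded, and that the starting point and some feasible point are bounded relative to the linear term. The proof estimates one sum over the whole run and gives $O(\varepsilon^{-2})$ iterations in total. Linear convergence of the inner solver is replaced by the weaker requirement that its squared residuals add up to at most a fixed multiple of the initial gap. The assumption on the feasible point is used in the original proof but is missing from the statement, which is false without it. The original corollary for the inner solver KPRGP also needs a correction. We prove it with the precision tested at the gradient projections of the iterates.

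**Key words.** quadratic function, separable convex constraints, augmented Lagrangian, adaptive precision control, summability, optimality

**AMS subject classifications.** 65K05, 90C25, 90C06

## 1. Introduction.

We consider the problem

$$\text{minimize } q(x)=\tfrac12x^\top Ax-b^\top x\quad\text{subject to}\quad x\in\Omega=\{x\in\Omega_S:\ Cx=0\},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $b\ne0$, the matrix $C$ has arbitrary rank, and $\Omega\neq\emptyset$. The vector $x$ is divided into segments $\boldsymbol x_i$, and $\Omega_S$ is the product of the sets $\Omega_i=\{\boldsymbol x_i: f_i(\boldsymbol x_i)\le0\}$. Each $f_i$ is convex and continuously differentiable, with $\nabla f_i\ne0$ wherever $f_i=0$.

Such problems arise from domain decomposition methods for contact with friction. There $n$ grows as the mesh is refined, while the spectrum of $A$ can be kept in a fixed positive interval. An algorithm is therefore called *optimal* if the number of iterations needed for a fixed relative precision stays bounded over such a class.

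The semimonotonic augmented Lagrangian method was developed for bound and equality constraints by Dostál [2, 3, 4]. Dostál and Kučera [7] extended it to (1.1) under the name SMALSE-M. Their main result [7, Theorem 9.2] asserts its optimality for every inner solver whose residuals converge at a uniform linear rate. The proof passes through six preparatory statements, bounds the number of outer iterations, bounds the length of each inner loop, and multiplies the two bounds. The rate is the subject of a separate analysis, built on Kučera's results for the solver KPRGP [9]. To our knowledge, the later treatments [5, 6] keep this plan. Other augmented Lagrangian methods achieve a better dependence on the precision under different assumptions; see, e.g., Sujanani, Ghadimi, and Wolkowicz [12].

Our aim is to show that neither a rate of convergence nor a bound on individual inner loops is needed. The gap with which an inner loop starts is at most a fixed multiple of the preceding squared feasibility error, so *the initial gaps of all inner loops have a bounded sum*. The squared residuals of the entire run then have a bounded sum too, and only boundedly many of them can be large. This takes two lemmas and a count. It admits a larger class of inner solvers and lowers the bound $O(\varepsilon^{-2}\log(1/\varepsilon))$ given by the proof in [7] to $O(\varepsilon^{-2})$. The analysis of the inner solver reduces to a telescoping sum.

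Several ingredients are known, although we prove them again. Inequality (5.2) is a form of [7, Lemma 6.2], and the summation of feasibility errors goes back to [2]. Our estimate of the initial gap is that of [7, Lemma 9.1] with the fixed tolerance replaced by the actual residual; this change makes it summable. The decrease in one step of KPRGP is estimated as in [9]. Bounding a residual after a gradient projection is a standard device, found in Nesterov [11] and used with augmented Lagrangians by Li and Qu [10].

Two statements of [7] cannot be proved as printed. First, Theorem 9.2 there assumes a bounded starting point in $\Omega_S$, but the proof of Theorem 8.1, on which it rests, uses that point as an element of $\Omega$. We assume less than that proof uses, namely, that $\Omega$ contains some bounded point, which need not be known. Second, Theorem 4.2 and Corollary 9.3 of [7], which concern KPRGP, fail when some $\Omega_i$ is very small. We prove them with each iterate of KPRGP replaced by its gradient projection. Counterexamples to the printed versions are included.

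Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\sigma(A)$ is the spectrum of $A$, and $P$ is the projection onto $\Omega_S$. Boldface letters denote segments of vectors.

The paper is arranged as follows. Section 2 introduces the residual and our condition on the inner solver, and section 3 supplies a solver that satisfies it. Section 4 recalls SMALSE-M. The sums are estimated in section 5, and the main theorem is proved in section 6; its proof does not use section 3. Section 7 contains the counterexamples.

## 2. K-gradient and K-summable solvers.

Let $h$ be a strictly convex quadratic function with Hessian $H$ and gradient $g$, and let $h^*=\min_{\Omega_S}h$. For $x\in\Omega_S$, the $i$th segment is *active* if $f_i(\boldsymbol x_i)=0$ and *free* otherwise. Put $\boldsymbol n_i(x)=\nabla f_i(\boldsymbol x_i)/\|\nabla f_i(\boldsymbol x_i)\|$ for active segments and $\boldsymbol n_i(x)=\boldsymbol 0$ for free ones. In both cases the outer normal cone of $\Omega_i$ at $\boldsymbol x_i$ is $\{\tau\boldsymbol n_i(x):\tau\ge0\}$. The *K-gradient* of [7] has the segments

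$$\boldsymbol g_i^K(x)=\boldsymbol g_i(x)+\|\boldsymbol g_i(x)\|\,\boldsymbol n_i(x).\tag{2.1}$$

It depends on $h$ only through the vector $g(x)$.

LEMMA 2.1. *If the eigenvalues of $H$ are at least $a>0$, then*

$$h(y)\ge h(x)-\frac{\|g^K(x)\|^2}{2a}\qquad\text{for all }x,y\in\Omega_S.$$

*Proof.* Let $d=y-x$. Convexity of $\Omega_i$ gives $\boldsymbol n_i(x)^\top\boldsymbol d_i\le0$, so

$$h(y)-h(x)\ge g(x)^\top d+\frac a2\|d\|^2\ge g^K(x)^\top d+\frac a2\|d\|^2\ge-\frac{\|g^K(x)\|^2}{2a}.\qquad\square$$

DEFINITION 2.2. *A solver is* K-summable *with constant $\kappa$ on a class of functions if, for each $h$ in the class and each $u^0\in\Omega_S$, it produces $u^1,u^2,\ldots\in\Omega_S$ with*

$$\sum_{l\ge1}\|g^K(u^l)\|^2\le\kappa\,\big(h(u^0)-h^*\big).\tag{2.2}$$

The *K-convergent* solvers of [7, Definition 2.5] satisfy

$$\|g^K(u^l)\|^2\le\bar\kappa\nu^l\big(h(u^0)-h^*\big),\qquad l\ge1,$$

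with $\bar\kappa>0$ and $\nu\in(0,1)$ common to the class. Every such solver is K-summable with $\kappa=\bar\kappa\nu/(1-\nu)$.

## 3. KPRGP algorithm with projected output.

Let $\|H\|\le\Lambda$, and fix $\alpha\in(0,2/\Lambda)$ and $\Gamma>0$. The *reduced gradient* $\widetilde g$ at $y\in\Omega_S$ is defined by

$$P\big(y-\alpha g(y)\big)=y-\alpha\widetilde g.$$

Let $\varphi$ and $\widetilde\varphi$ arise from $g(y)$ and $\widetilde g$, respectively, by setting the active segments to zero, and let $\widetilde\beta=\widetilde g-\widetilde\varphi$.

ALGORITHM 3.1 (KPRGP [7, 9]). *Given $y^l\in\Omega_S$, evaluate the above vectors at $y^l$ and use the first rule that applies.*

(i) *If $\widetilde g=0$, put $y^{l+1}=y^l$.*

(ii) *If $\widetilde\beta^\top g>\Gamma\,\widetilde\varphi^\top g$, put $y^{l+1}=y^l-\alpha\widetilde\beta$.*

(iii) *If a conjugate gradient step in the free segments leaves them feasible and free, let $y^{l+1}$ be its result.*

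(iv) *Put $y^{l+1}=y^l-\alpha\widetilde\varphi$.*

The conjugate gradient recurrence starts at $y^0$ and restarts after each step of another type. Its new iterate minimizes $h$ on an affine Krylov space that contains $y^l-\alpha\varphi$; see [8]. All iterates lie in $\Omega_S$, because $P$ acts on each segment separately.

THEOREM 3.1. *The solver that runs Algorithm* 3.1 *from $y^0=u^0$ and outputs $u^{l+1}=P(y^l-\alpha g(y^l))$, $l\ge0$, is K-summable with*

$$\kappa=\frac{8(1+\widehat\Gamma)}{\alpha(2-\alpha\Lambda)},\qquad\widehat\Gamma=\max\{\Gamma,\Gamma^{-1}\}.$$

*Proof.* Write $y=y^l$, $g=g(y)$, and $u=u^{l+1}=y-\alpha\widetilde g$. Since $u$ is the projection of $y-\alpha g$,

$$\widetilde{\boldsymbol g}_i-\boldsymbol g_i=\tau_i\boldsymbol n_i(u)\quad\text{with }\tau_i\ge0.\tag{3.1}$$

Hence $v=(I-\alpha H)\widetilde g=g(u)+\widetilde g-g$ has the segments $\boldsymbol v_i=\boldsymbol g_i(u)+\tau_i\boldsymbol n_i(u)$. A free segment of $u$ has $\boldsymbol g_i^K(u)=\boldsymbol v_i$, and an active one has

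$$\|\boldsymbol g^K_i(u)-\boldsymbol v_i\|=\big|\,\|\boldsymbol g_i(u)\|-\tau_i\big|\le\|\boldsymbol v_i\|.$$

As $\|I-\alpha H\|\le1$, we obtain

$$\|g^K(u)\|\le2\|v\|\le2\|\widetilde g\|.\tag{3.2}$$

Multiplying (3.1) by $\boldsymbol y_i-\boldsymbol u_i=\alpha\widetilde{\boldsymbol g}_i$ gives $\|\widetilde{\boldsymbol g}_i\|^2\le\widetilde{\boldsymbol g}_i^\top\boldsymbol g_i$. The Cauchy–Schwarz inequality then gives $\widetilde{\boldsymbol g}_i^\top\boldsymbol g_i\le\|\boldsymbol g_i\|^2$, so $\widetilde\varphi^\top g\le\varphi^\top g$. Put $d=0,\widetilde\beta,\varphi,\widetilde\varphi$ in cases (i)–(iv), respectively. In every case

$$h(y^{l+1})\le h(y-\alpha d),\qquad\|d\|^2\le d^\top g,\qquad\widetilde g^\top g\le(1+\widehat\Gamma)\,d^\top g,$$

where the last inequality follows from the outcome of the test in (ii). Using also $\|\widetilde g\|^2\le\widetilde g^\top g$ and (3.2), we get

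$$h(y^l)-h(y^{l+1})\ge\alpha\Big(1-\frac{\alpha\Lambda}2\Big)d^\top g\ge\frac4\kappa\,\widetilde g^\top g\ge\frac1\kappa\|g^K(u^{l+1})\|^2.\tag{3.3}$$

Summation over $l$ yields (2.2). $\square$

*Remark* 3.1. The solver is even K-convergent, although we shall not need this. Convexity, Lemma 2.1, and (3.2) give

$$h(y)-h^*\le\alpha\widetilde g^\top g+h(u)-h^*\le(\alpha+2/a)\,\widetilde g^\top g.$$

By (3.3), each step multiplies $h(y^l)-h^*$ by at most $\nu=1-4/(\kappa(\alpha+2/a))$, and so $\|g^K(u^{l+1})\|^2\le\kappa\nu^l(h(u^0)-h^*)$.

## 4. Algorithm for separable and equality constraints.

We return to (1.1). For a fixed $\rho>0$, let

$$L(x,\lambda)=q(x)+\lambda^\top Cx+\frac\rho2\|Cx\|^2,$$

and let $g^K(x,\lambda)$ be the K-gradient of $L(\cdot,\lambda)$ at $x$. The following is the algorithm of [7, Theorem 9.2], without any change.

ALGORITHM 4.1 (SMALSE-M). *Choose $\eta>0$, $\beta>1$, $M_0>0$, and $x^{-1}\in\Omega_S$. Put $\lambda^0=0$, and repeat the following for $k=0,1,\dots$.*

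Step 1. Apply the inner solver to $L(\cdot,\lambda^k)$ on $\Omega_S$, starting at $x^{k,0}=x^{k-1}$. Let $x^k$ be the first of the points $x=x^{k,0},x^{k,1},\dots$ for which

$$\|g^K(x,\lambda^k)\|\le\min\{M_k\|Cx\|,\eta\}.\tag{4.1}$$

Step 2. Put $\lambda^{k+1}=\lambda^k+\rho Cx^k$.

Step 3. If $k>0$ and $L(x^k,\lambda^k)<L(x^{k-1},\lambda^{k-1})+\frac\rho2\|Cx^k\|^2$, put $M_{k+1}=M_k/\beta$. Otherwise put $M_{k+1}=M_k$.

We call the points $x^k$ *accepted iterates*. The points $x^{k,l}$, $l\ge1$, that violate (4.1) are *rejected iterates*. Iterates are counted by their indices, even if they coincide as vectors. An iterate $x$ of the $k$th outer iteration is an *$\varepsilon$-solution* if

$$\|g^K(x,\lambda^k)\|\le M_0\varepsilon\|b\|\quad\text{and}\quad\|Cx\|\le\varepsilon\|b\|.\tag{4.2}$$

This is the criterion (9.4) of [7]; as in that paper, it may be met inside an inner loop. We analyze the run without stopping it. An inner loop may then be infinite, and all statements and sums below refer to the indices that actually occur.

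## 5. Feasibility errors and initial gaps.

Let $a_{\min}>0$ be a lower bound on $\sigma(A)$, and let $s\ge0$ be the least integer with $M_0^2\le\beta^{2s}\rho a_{\min}$. Denote

$$E=\frac{\|b\|^2}{2a_{\min}},\qquad p_k=\frac\rho2\|Cx^k\|^2,\qquad\Delta_k=L(x^{k-1},\lambda^k)-\min_{y\in\Omega_S}L(y,\lambda^k).$$

Thus $q\ge-E$ on $\mathbb R^n$, and $\Delta_k$ is the gap with which the $k$th inner loop starts.

LEMMA 5.1. *Let $\eta\le\|b\|$ and $z\in\Omega$. Then, for any inner solver,*

(i) *Step* 3 *reduces $M_k$ at most $s+1$ times;*

(ii) $\sum_{k\ge0}p_k\le S:=q(z)+(s+3)E$;

(iii) $\sum_{k\ge0}\Delta_k\le D:=L(x^{-1},0)+E+(1+\beta^{2s})S$.

*Proof.* Put $L_k=L(x^k,\lambda^k)$ and $e_k=\|g^K(x^k,\lambda^k)\|^2/(2a_{\min})$. By (4.1),

$$e_k\le E\qquad\text{and}\qquad e_k\le\frac{M_k^2}{\rho a_{\min}}\,p_k\le\beta^{2s}p_k.\tag{5.1}$$

At $x^k$, the function $h(y)=q(y)+(\lambda^{k+1})^\top Cy$ has the value $L_k+p_k$ and the same gradient as $L(\cdot,\lambda^k)$. For this function, Lemma 2.1 reads

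$$L(y,\lambda^{k+1})-\frac\rho2\|Cy\|^2\ge L_k+p_k-e_k\qquad\text{for all }y\in\Omega_S.\tag{5.2}$$

The three statements correspond to three choices of $y$.

(i) The choice $y=x^{k+1}$ gives

$$L_{k+1}-L_k-p_{k+1}\ge p_k-e_k\ge-E.\tag{5.3}$$

The left side is negative exactly when iteration $k+1$ makes a reduction. If $s$ reductions precede iteration $j$, then $e_k\le p_k$ for all $k\ge j$ by (5.1). Hence only iteration $j$ itself can make a further one.

(ii) The choice $y=z$ gives $L_j\le q(z)+E$ for every $j$. The left side of (5.3) is negative at most $s+1$ times, and $p_0=L_0-q(x^0)\le L_0+E$. Therefore

$$\sum_{k=0}^jp_k\le L_j+(s+2)E\le S.$$

(iii) Choose for $y$ the minimizer of $L(\cdot,\lambda^{k+1})$ on $\Omega_S$. Since $L(x^k,\lambda^{k+1})=L_k+2p_k$, we get

$$\Delta_{k+1}\le p_k+e_k\le(1+\beta^{2s})\,p_k.$$

Sum these inequalities, use (ii), and add $\Delta_0\le L(x^{-1},0)+E$. $\square$

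## 6. Optimality of the outer and inner loops.

The main result now follows by counting the large terms of two sums.

THEOREM 6.1. *Let $a_{\min},a_{\max},c_{\max},c_0,c_1$ be positive constants, and suppose that*

$$\sigma(A)\subseteq[a_{\min},a_{\max}],\qquad\|C\|\le c_{\max},\qquad\|x^{-1}\|\le c_0\|b\|,\tag{6.1}$$

$$\|z\|\le c_1\|b\|\quad\text{for some }z\in\Omega.\tag{6.2}$$

*Let $0<\varepsilon<1$. Let Algorithm* 4.1 *be run with $\varepsilon\|b\|\le\eta\le\|b\|$ and with an inner solver that is K-summable with constant $\kappa$ on the functions $L(\cdot,\lambda)$.*

*Then at most $N/\varepsilon^2$ iterates fail to be $\varepsilon$-solutions, where $N$ depends only on the five constants above and on $\kappa,\rho,\beta,M_0$. In particular, an $\varepsilon$-solution is found within $N/\varepsilon^2+1$ outer iterations and within $N/\varepsilon^2+1$ inner iterations in total.*

*Proof.* By (4.1) and $M_k\le M_0$, an accepted iterate with $\|Cx^k\|\le\varepsilon\|b\|$ is an $\varepsilon$-solution. By Lemma 5.1(ii), at most $2S/(\rho\varepsilon^2\|b\|^2)$ accepted iterates violate this inequality.

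Let $\mu=\min\{1,M_0\beta^{-s-1}\}$, so that $\mu\le M_k$ for all $k$ by Lemma 5.1(i). A rejected iterate $x$ with $\|g^K(x,\lambda^k)\|\le\mu\varepsilon\|b\|$ is also an $\varepsilon$-solution. Indeed, $\mu\varepsilon\|b\|\le\eta$, so the rejection implies

$$\mu\|Cx\|\le M_k\|Cx\|<\|g^K(x,\lambda^k)\|\le\mu\varepsilon\|b\|,$$

and (4.2) follows. By (2.2) and Lemma 5.1(iii),

$$\sum_{k\ge0}\sum_{l\ge1}\|g^K(x^{k,l},\lambda^k)\|^2\le\kappa\sum_{k\ge0}\Delta_k\le\kappa D,\tag{6.3}$$

so at most $\kappa D/(\mu\varepsilon\|b\|)^2$ rejected iterates have a larger K-gradient.

The number of exceptional iterates is thus at most

$$\frac1{\varepsilon^2\|b\|^2}\Big(\frac{2S}\rho+\frac{\kappa D}{\mu^2}\Big).$$

This gives the required $N$, because $E=\|b\|^2/(2a_{\min})$ and

$$q(z)\le\Big(\frac{a_{\max}}2c_1^2+c_1\Big)\|b\|^2,\qquad L(x^{-1},0)\le\Big(\frac{a_{\max}+\rho c_{\max}^2}2c_0^2+c_0\Big)\|b\|^2.$$

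The last assertion holds since every inner iteration produces an iterate and every completed outer iteration accepts one. $\square$

As K-convergent solvers are K-summable, we obtain Theorem 9.2 of [7] for every class of problems on which (6.2) holds with a common $c_1$. This condition is automatic if $0\in\Omega$ or $x^{-1}\in\Omega$. The first paragraph of the proof uses neither K-summability nor the lower bound on $\eta$. Under (6.2) it therefore also gives the bound on outer iterations of [7, Theorem 8.1], up to the value of the constant.

COROLLARY 6.2. *Assume* (6.1), (6.2), *$0<\varepsilon<1$, and $\varepsilon\|b\|\le\eta\le\|b\|$. Let Step* 1 *use the solver of Theorem* 3.1 *with $\Gamma>0$ and $0<\alpha<2/(a_{\max}+\rho c_{\max}^2)$.*

*Then an $\varepsilon$-solution is found with $O(\varepsilon^{-2})$ projections and multiplications of vectors by $A$, $C$, and $C^\top$. The implied constant depends only on the constants in* (6.1) *and* (6.2) *and on $\alpha,\Gamma,\rho,\beta,M_0$.*

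*Proof.* The Hessian $A+\rho C^\top C$ of $L(\cdot,\lambda)$ has norm at most $\Lambda=a_{\max}+\rho c_{\max}^2$, so Theorems 3.1 and 6.1 apply. Each inner iteration, and the remaining work in each outer iteration, takes a bounded number of the listed operations. $\square$

## 7. Two counterexamples.

The following examples explain our two departures from the printed statements of [7].

*Example* 7.1 (condition (6.2) cannot be omitted). For $0<\delta\le1$, take two scalar segments and

$$A=I,\qquad b=x^{-1}=(1,0)^\top,\qquad C=(1,-\delta),\qquad f_1(x_1)=1-x_1,\qquad f_2=-1.$$

Let $\rho=\eta=1$ and $\varepsilon=1/2$. Let the inner solver return the exact minimizer in one iteration, so that it is K-convergent. Then $(1,1/\delta)^\top\in\Omega$, and all printed hypotheses of [7, Theorem 9.2] hold uniformly in $\delta$.

Every $\varepsilon$-solution has $x_2\ge1/(2\delta)$. Until this value is reached, the iterates have $Cx>0$, so $\lambda^k\ge0$. The minimizer of $L(\cdot,\lambda^k)$ on $\Omega_S$ is then $(1,\delta t)^\top$ with $t=(\lambda^k+1)/(1+\delta^2)$, since the gradient there is $(t,0)^\top$.

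For $k\ge1$, the second entry of $g^K(x^{k-1},\lambda^{k-1})$ is $x_2^{k-1}-\delta\lambda^k$. Hence (4.1) gives $\delta\lambda^k\le x_2^{k-1}+1$, which also holds for $k=0$. It follows that $\delta t\le x_2^{k-1}+2$. Each inner iteration therefore increases $x_2$ by at most $2$, and at least $1/(4\delta)$ inner iterations are needed.

*Example* 7.2 (the iterates of KPRGP cannot replace their projections). Fix $\alpha\in(0,1/2]$ and $\Gamma>0$. For any $m\ge1$, let $B$ be a diagonal matrix with $m$ distinct entries in $[1,2]$, and let $c=m^{-1/2}(1,\dots,1)^\top$. Let $w^0=0,w^1,\dots,w^m$ be the conjugate gradient iterates for $Bw=c$. Then $c-Bw^l=\pi_l(B)c$ for a nonzero polynomial $\pi_l$ of degree at most $l$, so $Bw^l\ne c$ for $l<m$. We can thus choose $r$ with

$$0<r\le\alpha\qquad\text{and}\qquad r\le\alpha\Gamma\|Bw^l-c\|^2,\quad l=0,\dots,m-1.$$

Take the segments $w\in\mathbb R^m$ and $\xi\in\mathbb R$, and put

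$$A=\operatorname{diag}(B,1),\qquad b=(c^\top,1)^\top,\qquad C=0,\qquad f_1=-1,\qquad f_2(\xi)=\xi(\xi-r).$$

With $x^{-1}=0\in\Omega$, conditions (6.1) and (6.2) hold uniformly in $m$. At $(w^l,0)$, $l<m$, we have

$$\widetilde\beta^\top g=r/\alpha\le\Gamma\|Bw^l-c\|^2=\Gamma\,\widetilde\varphi^\top g.$$

Algorithm 3.1 therefore begins with $m$ conjugate gradient steps, and $y^l=(w^l,0)$ for $l\le m$. At each of these points the last entry of the K-gradient is $-2$. None of them satisfies (4.1), and for $M_0=1$ and $\varepsilon<1$ none satisfies (4.2), as $\|b\|=\sqrt2$.

Since $m$ is arbitrary, this contradicts [7, Corollary 9.3]. The initial gap is at most $1$, so it also contradicts the K-convergence of the iterates $y^l$ asserted in [7, Theorem 4.2].

## 8. Comments and conclusions.

Under (6.1) and (6.2), the optimality of SMALSE-M with a K-summable inner solver follows from three substitutions in the single inequality (5.2) and from counting large terms. The bound does not involve the dimension, the rank or conditioning of $C$, or the curvature of the sets $\Omega_i$. The proof does not require a Lagrange multiplier for (1.1) to exist.

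Example 7.2 reflects the fact that the reduced gradient can be small while the K-gradient is large. A related sensitivity to strongly curved constraints was treated by Bouchala et al. [1]. The remedy used here costs one extra multiplication by the Hessian per step, since KPRGP already computes the required projection. The example does not affect the linear decrease of the cost function proved in [9].

## REFERENCES

[1] J. Bouchala, Z. Dostál, T. Kozubek, L. Pospíšil, and P. Vodstrčil, *On the solution of convex QPQC problems with elliptic and other separable constraints with strong curvature*, Appl. Math. Comput., 247 (2014), pp. 848–864.

[2] Z. Dostál, *Inexact semimonotonic augmented Lagrangians with optimal feasibility convergence for convex bound and equality constrained quadratic programming*, SIAM J. Numer. Anal., 43 (2005), pp. 96–115.

[3] Z. Dostál, *An optimal algorithm for bound and equality constrained quadratic programming problems with bounded spectrum*, Computing, 78 (2006), pp. 311–328.

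[4] Z. Dostál, *Optimal Quadratic Programming Algorithms. With Applications to Variational Inequalities*, Springer, New York, 2009.

[5] Z. Dostál and T. Kozubek, *An optimal algorithm and superrelaxation for minimization of a quadratic function subject to separable convex constraints with applications*, Math. Program., 135 (2012), pp. 195–220.

[6] Z. Dostál, T. Kozubek, M. Sadowská, and V. Vondrák, *Scalable Algorithms for Contact Problems*, Springer, New York, 2016.

[7] Z. Dostál and R. Kučera, *An optimal algorithm for minimization of quadratic functions with bounded spectrum subject to separable convex inequality and linear equality constraints*, SIAM J. Optim., 20 (2010), pp. 2913–2938.

[8] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., The Johns Hopkins University Press, Baltimore, MD, 1996.

[9] R. Kučera, *Convergence rate of an optimization algorithm for minimizing quadratic functions with separable convex constraints*, SIAM J. Optim., 19 (2008), pp. 846–862.

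[10] F. Li and Z. Qu, *An inexact proximal augmented Lagrangian framework with arbitrary linearly convergent inner solver for composite convex optimization*, arXiv:1909.09582, 2019.

[11] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013), pp. 125–161.

[12] A. Sujanani, S. Ghadimi, and H. Wolkowicz, *Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods*, arXiv:2608.03170, 2026.
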